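# Estimating the Volume of Convex Polytopes with an Almost Linear Coefficient of 1/ε²

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimating the volume of a convex polytope is the basic subroutine in measuring the solution space of linear arithmetic constraints. In this paper, we study how its cost depends on the relative error $\epsilon$. The input is a polytope in $\mathbb R^n$ given by $m$ inequalities, together with an inner and an outer ball, and cost is counted in operations on real numbers. We give a Multiphase Monte-Carlo algorithm that takes $\tilde O\big(mn^{\omega-1}(\min\{m,n^{3/2}\}+\epsilon^{-2})\big)$ operations, where $\omega$ is an exponent of matrix multiplication. With rectangular multiplication it takes $\tilde O(mn^{1+\xi}\epsilon^{-2}+mn^{C(\xi)})$ operations for every fixed $\xi>0$. Thus the coefficient of $\epsilon^{-2}$ is almost the size of the constraint matrix. No assumption is made on the quality of the random points. The main new ingredient is a reverse Cramér–Rao inequality for polytopes whose facets are replaced by exponential walls.

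*Keywords:* Volume, Convex Polytope, Multiphase Monte-Carlo, Matrix Multiplication

## 1. Introduction

The solution space of an SMT formula over linear real arithmetic can be cut into convex polytopes, and its volume is the sum of their volumes. Exact computation of these volumes is #P-hard, so one turns to the Multiphase Monte-Carlo method of Dyer, Frieze and Kannan [7].

Ge, Ma, Zhang and Zhang [11] developed a version of this method that reutilizes random points. For a polytope with $B(0,1)\subseteq P\subseteq B(0,r)$, it has $l=\lceil n\log_2r\rceil$ phases. Their main theorem [11, Theorem 5] states that $O(l^2/\epsilon^2)$ points per phase give relative error $\epsilon$ at a fixed confidence level, provided that the points are uniformly distributed. With their empirical choice of $n$ coordinate steps per point, the cost is $\tilde O(mn^4/\epsilon^2)$. Algorithms with proved mixing times have smaller bounds. However, in the bounds that we know from the literature, the coefficient of $\epsilon^{-2}$ is at least $\min\{mn^3,\ m^2n^{\omega-1/3}\}$.

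We reduce this coefficient to $mn^{\omega-1}$. Given the two balls, our algorithm achieves the same error guarantee, without the assumption on the points, in

$$\tilde O\big(mn^{\omega-1}(\min\{m,n^{3/2}\}+\epsilon^{-2})\big)$$

real-number operations. At the price of a larger polynomial additive term, the coefficient becomes $mn^{1+\xi}$ for any fixed $\xi>0$ (Theorem 4).

The algorithm replaces the facets by exponential walls of relative width $1/t$ and then increases $t$. Doubling $t$ requires only about $n/(t\epsilon^2)$ random points. We show that each point costs about $t$ matrix–vector products, with no further power of the dimension. The two factors of $t$ cancel, and the products can be computed in batches. The bound on the cost of a point rests on Theorem 1: in isotropic position, all the walls together are stiffer than the narrowest single wall by at most a logarithmic power.

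Section 2 fixes notation and Section 3 discusses related works. Section 4 presents and analyzes the algorithm. Section 5 applies it to SMT formulas, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Convex Polytopes and Soft Polytopes

The input is $P=\{x:Ax\le b\}\subset\mathbb R^n$ with rows $a_1,\dots,a_m$, where $n\ge2$ and $B(0,1)\subseteq P\subseteq B(0,r)$. Note that $m>n$. The *slacks* are $s_i(x)=b_i-a_i\cdot x$.

Arithmetic, $\exp$, $\log$, square roots, integer parts, and drawing a uniform or Gaussian number have unit cost. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.372$ [1], or any $\omega>9/4$ by the recent preprint [24]. The notation $\tilde O$ hides powers of $\log(mr/(\epsilon\delta))$, where $\delta$ is the failure probability.

Let $M=mr/\epsilon$, and let $L$ be the least odd integer above $C_0\log M$, for a sufficiently large constant $C_0$. A quantity is *negligible* if it is at most $(ML)^{O(1)}e^{-\Omega(L)}$. These implicit constants, and the constants $c,C>0$ below, do not depend on $C_0$. So a sum of polynomially many negligible quantities can be made smaller than any fixed power of $1/M$.

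We write $\|\cdot\|_p$ for the $L^p$ norm and $|\cdot|$ for the Euclidean or operator norm.

**Definition 1.** A **soft polytope** is a probability density $\pi\propto e^{-U}$ on $\mathbb R^n$, where

$$U=\sum_iw_i,\qquad w_i(x)=\exp(g_i\cdot x-\beta_i),$$

and the sum has $O(m)$ terms. Its Hessian is $H(x)=\sum_iw_ig_ig_i^T$. It is **$\kappa$-regular** if $C_1^{-1}I\preceq\operatorname{Cov}\pi\preceq C_1I$ and $|g_i|\le\kappa$ for all $i$. Here $C_1$ is an absolute constant and $1\le\kappa\le(ML)^{O(1)}$.

We write $\hat\pi=\pi\otimes N(0,I)$ for the joint law of a position $x$ and a velocity $v$. Every polynomial in $x$, $v$ and the $w_i$ is integrable under $\hat\pi$.

### 2.2. Log-concave Distributions

We use the following known facts about a log-concave density $\pi\propto e^{-U}$.

**(F1)** [3, 22] In dimension one, the density is at most the reciprocal of the standard deviation. A nonnegative log-concave variable $s$ with mean $\mu$ satisfies

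$$\mathbb Es^2\le2\mu^2,\qquad\Pr(s\le t\mu)\le t,\qquad\Pr(s>t\mu)\le e^{1-t}.$$

By Chebyshev's and Markov's inequalities, two log-concave laws at total variation distance at most $1/10$ therefore have comparable covariance matrices. The means of a nonnegative affine function under them differ by a factor of at most 5.

**(F2)** [22, 25] The empirical covariance of $nL^4$ independent points is within a factor 2 of $\operatorname{Cov}\pi$, except with negligible probability.

**(F3)** [10] We have $\mathbb EU\le\min U+n$ and $\operatorname{Var}U\le n$. Applied to the multiples of $U$, the latter gives $\log\mathbb Ee^{s(U-\mathbb EU)}\le2ns^2$ for $|s|\le1/2$. Hence $\|U-\mathbb EU\|_L\le CL\sqrt n$.

**(F4)** [16] We have $\operatorname{Var}f\le C\log n\,|\operatorname{Cov}\pi|\,\mathbb E|\nabla f|^2$.

**(F5)** [5] For smooth $U$ on $\mathbb R^n$, put $\mathcal Lu=\Delta u-\nabla U\cdot\nabla u$. The functions $\mathcal Lu$ with $u\in C_c^\infty$ are dense among the mean-zero functions of $L^2(\pi)$, and

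$$\mathbb E(\mathcal Lu)^2=\mathbb E\|\nabla^2u\|_F^2+\mathbb E\,\nabla u^T\nabla^2U\,\nabla u.$$

For a $\kappa$-regular soft polytope, (F4) also gives $\mathbb E|\nabla u|^2\le L\,\mathbb E(\mathcal Lu)^2$.

**(F6)** (Brascamp–Lieb [4]) If $\nabla^2U\succeq H\succ0$, then $\operatorname{Var}_{\hat\pi}f\le\mathbb E\,\Gamma(f)$, where

$$\Gamma(f)=\nabla_xf^TH^{-1}\nabla_xf+|\nabla_vf|^2.$$

We need two consequences of (F6). First, an orthogonal projection does not increase length, so

$$H=\sum_ic_ig_ig_i^T,\quad\nabla f(x)=\sum_id_ig_i\quad\Longrightarrow\quad\Gamma(f)\le\sum_id_i^2/c_i. \tag{1}$$

Second, let $Y$ be the difference of two independent copies of $f$. Applying (F6) on the product space to the mean-zero function $\operatorname{sign}(Y)|Y|^{p/2}$, followed by the inequalities of Hölder and Jensen, gives

$$\|f-\mathbb Ef\|_p\le p\,\big\|\sqrt{\Gamma(f)}\big\|_p\qquad(p\ge2). \tag{2}$$

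## 3. Related Works

### 3.1. Volume Approximation

Lovász and Vempala [21] showed that $\tilde O(\sqrt n)$ phases and $\tilde O(n/\epsilon^2)$ random points suffice for a convex body. Cousins and Vempala [6] balanced the number of points against their cost, and obtained $\tilde O(n^3/\epsilon^2)$ membership queries for well-rounded bodies. Liu, Peng, Stepin and Tang [19] recently removed the roundness condition. Our schedule follows the principles of [6, 21]. Ge, Lee and Lu [12] use a related multilevel trade-off for smooth, strongly log-concave densities.

For explicit polytopes, Lee and Vempala [18] obtained $\tilde O(m^2n^{\omega-1/3}/\epsilon^2)$ operations. Jia, Laddha, Lee and Vempala [15] accelerated the ball walk by fast matrix multiplication and obtained $\tilde O(mn^c/\epsilon^2)$ with $3<c<3.7$.

Gu, Shi, Tian and Yang [13, Theorem 2] generate one point, at negligible total variation distance from uniform on $P$, in $\tilde O(m^2n^{\omega-1})$ operations. Our additive term never exceeds this cost.

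### 3.2. Tools for the Analysis

The deduction of matrix concentration from a Poincaré inequality is due to Aoun, Banna and Youssef [2] and to Huang and Tropp [14]. The first step in the proof of Theorem 1 is the argument of [14], applied to (F6).

Testing Hamiltonian dynamics against the solution of a Poisson equation is a standard idea in hypocoercivity [8, 23], and [19] applies it to rounding. Theorem 2 is a discrete-time version. Lee, Song and Vempala [17] integrated Hamiltonian dynamics for sums of ridge functions with almost dimension-free steps, under an incoherence condition on the rows. Lemma 2 needs no such condition. Letting two groups of points guide each other is a device from ensemble samplers [9].

## 4. Volume Estimation for Convex Polytopes

The algorithm consists of rounding, subdivision and random point generation. We describe these in Sections 4.1–4.4 and complete the analysis in Sections 4.5–4.8.

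### 4.1. Rounding

All later steps are affinely invariant or choose their own coordinates, so rounding only has to find a suitable origin.

**Definition 2.** A point $y$ is a **centre** of a polytope if the mean of every slack $s_i$ under the uniform distribution is at most $Ls_i(y)$.

By (F1), the average of $L^3$ independent uniform points has every slack at least half its mean, except with negligible probability. So uniform points give a centre. Conversely, Algorithm 1 below produces uniform points from a centre. The next proposition, a variant of the pencil construction of [21], links the two.

**Proposition 1.** *Suppose that a routine, given a polytope and a centre, returns $L^3$ points whose joint law is at negligible distance from that of independent uniform points. Then $O(\sqrt n\log(nr))$ calls, on polytopes with $m+4n$ inequalities in dimension $2n+1$, find a centre of $P$ except with negligible probability.*

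*Proof.* Define

$$P_\lambda=\{(x,s,z):\ x\in P,\ |x_j|\le s,\ |z_j|\le1-\lambda s\ \ (j=1,\dots,n)\}.$$

Let $\nu_\lambda$ be the law of $(x,s)$ for a uniform point of $P_\lambda$. Its density is proportional to $(1-u)_+^n$, where $u=\lambda s$.

The density of $u$ is proportional to $V(u/\lambda)(1-u)^n$, where $V(s)=vol(P\cap[-s,s]^n)$. The function $V$ is log-concave and $V(s)/s^n$ is nonincreasing. So $u$ is stochastically dominated by a $\mathrm{Beta}(n+1,n+1)$ variable, which gives $\mathbb Eu\le1/2$ and $\mathbb E(1-u)^{-2}\le10$.

The derivative of $\log\nu_\lambda$ with respect to $\log\lambda$ is the centred version of $-n/(1-u)$. By (F6) in dimension one, its variance is at most $n\,\mathbb E(1-u)^{-2}\le10n$. Hence decreasing $\log\lambda$ by $1/(20\sqrt n)$ changes $\nu_\lambda$ by at most $1/10$ in total variation.

Start with $\lambda=2\sqrt n$, for which $(0,1/(2\lambda),0)$ is a centre. Given a centre of $P_\lambda$, call the routine with fresh randomness, and let $(\bar x,\bar s)$ be the average of the returned values of $(x,s)$. Then $(\bar x,\bar s,0)$ is a centre for the next value of $\lambda$:

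- for the inequalities without $z$, this follows from (F1);
- the other slacks are at most 2 everywhere and at least $1/4$ at this point.

Stop when $\lambda\le1/(100nr)$. The density of $x$ is then proportional to $(1-\lambda\|x\|_\infty)^{n+1}$ on $P$, which is within $1/10$ of uniform. By (F1), $\bar x$ is a centre of $P$. □

From now on, the origin is a centre and the rows are scaled so that $b_i=1$. Put $R=L^2$ and

$$P'=\{x:-R\le a_i\cdot x\le1\text{ for all }i\}.$$

By (F1), $P'$ contains all but a negligible fraction of the volume of $P$. Let $\gamma(x)=\max_i\max\{a_i\cdot x,\,-a_i\cdot x/R\}$ be its gauge.

### 4.2. Subdivision

Put $t_*=nL^2$ and $\bar t=\max\{t,L\}$. For $-L\le t\le t_*$, define

$$\Phi(x)=\sum_{i=1}^m\big(e^{a_i\cdot x}+Re^{-a_i\cdot x/R}\big),\qquad U_t(x)=e^{-t}\Phi(\bar tx),\qquad Z_t=\int e^{-U_t}.$$

Each $\pi_t=e^{-U_t}/Z_t$ is a soft polytope. We have $\nabla\Phi(0)=0$ and $e^{\gamma}\le\Phi\le2mRe^{\gamma}$.

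**Proposition 2.** *The following statements hold.*

1. *The law $\pi_{-L}$ is at negligible distance from $N(0,D^{-1})$, where $D=e^LL^2(1+1/R)A^TA$. Up to negligible relative error, $Z_{-L}$ equals $\hat Z=e^{-U_{-L}(0)}(2\pi)^{n/2}(\det D)^{-1/2}$.*
2. *In any coordinates in which $C_1^{-1}I\preceq\operatorname{Cov}\pi_t\preceq C_1I$, the law $\pi_t$ is $\kappa$-regular with $\kappa=L^3\bar t$.*
3. *Let $P^-=(1-L/t_*)P'$. Then $\pi_{t_*}(P^-)\ge1/3$, and $Z_{t_*}\pi_{t_*}(P^-)$ equals $vol(P^-)$ up to negligible relative error.*

*Proof.* (1) Let $z=D^{1/2}x$. For $|z|\le L\sqrt n$, Taylor's formula gives

$$U_{-L}(x)-U_{-L}(0)=|z|^2/2+O(e^{-L/2}|z|^3).$$

For larger $|z|$, convexity bounds the left side below by $L\sqrt n|z|/3$. So the outer region contributes negligibly.

(2) By (F3), the set $\Omega=\{U_t\le U_t(0)+2n\}$ has probability at least $1/2$. On $\Omega$ we have $e^{\bar t\gamma(x)}\le2mR+2ne^t$, so $|\bar ta_i\cdot x|\le2R\bar t$. By (F1), the standard deviation of $\bar ta_i\cdot x$ is $O(R\bar t)$. This bounds the lengths of the exponent vectors in the new coordinates.

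(3) On $P^-$ we have $U_{t_*}\le2mRe^{-L}$, which proves the last claim. For $t=t_*$, the set $\Omega$ lies in $(1+L/t_*)P'$. Hence $Z_{t_*}\le2(1+L/t_*)^nvol(P')$. Since $nL/t_*=1/L$, the bound $1/3$ follows. □

Let $\sigma_t=\sqrt{1+n/\bar t}$ and $h_t=1/(L^4\sigma_t)$. We choose the phases $-L=t_0<\dots<t_l=t_*$ as follows. The successor of $t$ is $t+h_t$ if $t<L$, and $t(1+h_t)$ otherwise. Two steps are shortened so that $L$ and $t_*$ occur.

**Lemma 1.** *Let $t<t'$ be consecutive and put $\Delta=U_{t'}-U_t$. Then $|\Delta-\mathbb E_{\pi_t}\Delta|\le1/L$ outside a set that is negligible under both $\pi_t$ and $\pi_{t'}$. Outside this set, the ratio of the two densities is $1+O(1/L)$.*

*Proof.* Let $h\le h_t$ be the step used. For $\theta\in[0,1]$, put $U^\theta=U_t+\theta\Delta$, and take expectations under the density proportional to $e^{-U^\theta}$. We claim that

$$\|\Delta-\mathbb E_\theta\Delta\|_L\le ChL^{5/2}\sigma_t\le CL^{-3/2}. \tag{3}$$

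Since $\frac d{d\theta}\mathbb E_\theta\Delta=-\operatorname{Var}_\theta\Delta$, the first statement follows from (3) and Markov's inequality. The second follows by integrating both densities over the good set.

If $t<L$, then $\Delta$ is an $O(h)$ multiple of $U^\theta$, and (3) follows from (F3).

Now let $t\ge L$. We first bound $U^\theta$. The function $V=U^\theta/2$ is a sum of at most $4m$ terms $W=c'e^{\tau(\ell(x)-1)}$, where $\ell$ is linear, $\tau\in\{t,t'\}$ and $0\le c'\le R$. We have $x\cdot\nabla W=\tau\ell W$. This is at least $tW/2$ when $\ell\ge1/2$, and at least $tW/2$ minus a negligible amount otherwise.

Under the density proportional to $e^{-V}$, integration by parts gives $\mathbb E\,x\cdot\nabla V=n$. Hence $\mathbb EV\le2n/t+1$ under that density. By Jensen's inequality,

$$\mathbb E_\theta e^{U^\theta/2}=\frac{\int e^{-V}}{\int e^{-2V}}\le e^{2n/t+1}. \tag{4}$$

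Next, each of the $2m$ inequalities $\ell\le1$ of $P'$ contributes

$$u(y)=c'\big((1-\theta)e^y+\theta e^{(1+h)y}\big)\ \text{ to }U^\theta,\qquad\phi(y)=c'\big(e^{(1+h)y}-e^y\big)\ \text{ to }\Delta,$$

where $y=t(\ell-1)$ and $c'\in\{1,R\}$. Both $u$ and $u''$ are at least $c'e^{y-h|y|}$, and $|\phi'|\le c'h(1+|y|)e^{y+h|y|}$. Therefore

$$\phi'^2/u''\le c'h^2(1+|y|)^2e^{y+3h|y|}.$$

This is at most $Ch^2L^2u$ for $|y|\le L$. It is $h^2$ times a negligible amount for $y<-L$. It is at most $h^2u^2$ for $y>L$, in which case $u>e^L$. So (1) gives

$$\Gamma(\Delta)\le Ch^2\big(L^2U^\theta+1+(U^\theta)^2\mathbf 1_{U^\theta>e^L}\big).$$

By (4), $\|\sqrt{\Gamma(\Delta)}\|_L\le ChL\sqrt{n/t+L}$. Now (2) yields (3). □

### 4.3. The Random Walk

Let $\pi$ be a $\kappa$-regular soft polytope. The Hamiltonian flow $\ddot x=-\nabla U(x)$ preserves $\hat\pi$. For the trajectory starting at $(x,v)$, let $x_k$ and $w_i\rho_{i,k}$ be the Taylor coefficients of $x(\tau)$ and $w_i(x(\tau))$ at $\tau=0$. Then $x_0=x$, $x_1=v$, $\rho_{i,0}=1$, and

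$$\rho_{i,k}=\frac1k\sum_{j=1}^kj\,(g_i\cdot x_j)\rho_{i,k-j},\qquad x_{k+2}=-\frac{\sum_iw_i\rho_{i,k}\,g_i}{(k+1)(k+2)}. \tag{5}$$

Put $K=3L$, $\Lambda=L^4\kappa$, $\tau_0=1/(e\Lambda)$ and $p=1-\tau_0/L$. Partition $\mathbb R^{2n}$ into cubic cells of side $e^{-L}$.

- A **move** draws $\tau$ uniformly from $[0,\tau_0]$ and evaluates $\sum_{k<K}x_k\tau^k$ and its derivative in $\tau$. It then replaces this pair by a uniform point of its cell.
- A **step** draws a fresh $v\sim N(0,I)$, makes $k\ge0$ moves with probability $(1-p)p^k$, and returns the position. We cap $k$ at $\lceil L^2/\tau_0\rceil$.
- A **run** consists of $L$ steps.

Resampling in a cell prevents integration errors from growing. By (5), a run takes $\tilde O(\kappa)$ products of a vector with the matrix of rows $g_i$ or its transpose, and $\tilde O(\kappa m)$ other operations.

### 4.4. Reutilization of Random Points

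We keep three groups of points and carry them from phase to phase. The groups $G_1$ and $G_2$ provide coordinates for the walk. The group $G_3$ provides the estimate. It shrinks as the walls become narrower, and its size in phase $j$ is $k_j=\lceil L^5\sigma_{t_j}/\epsilon^2\rceil$.

To *advance a group to $\pi_t$ using $G$*, choose coordinates in which the empirical covariance of $G$ is $I$. Then apply an independent run for $\pi_t$, with $\kappa=L^3\bar t$, to each point of the group.

**Algorithm 1** Volume estimation from a centre

1. Draw independent points from $N(0,D^{-1})$: $nL^4$ for each of $G_1,G_2$, and $k_0$ for $G_3$.
2. For $j=0,\dots,l-1$:
   1. Let $\alpha_j$ be the average of $\exp(U_{t_j}-U_{t_{j+1}})$ over $G_3$.
   2. Keep the first $k_{j+1}$ points of $G_3$.
   3. Advance $G_1$ and $G_3$ to $\pi_{t_{j+1}}$ using $G_2$.
   4. Advance $G_2$ to $\pi_{t_{j+1}}$ using the new $G_1$.
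3. Let $\alpha_l$ be the fraction of $G_3$ that lies in $P^-$.
4. Return $(1-L/t_*)^{-n}\,\hat Z\prod_{j=0}^l\alpha_j$.

### 4.5. About the Length of a Move

Let $F=\mathbb EH$ be the Fisher information matrix of a soft polytope. The Cramér–Rao inequality says that $F\succeq(\operatorname{Cov}\pi)^{-1}$. The following theorem gives a converse, in which the dimension and the number of walls enter only through logarithms.

**Theorem 1.** *If $\pi$ is $\kappa$-regular, then $|F|\le CL^4\kappa^2$. Moreover, $\big\|\,|H|\,\big\|_q\le CL^4\kappa^2$ for $q=KL$.*

*Proof.* We first show that $H$ concentrates around $F$. Let $x,x'$ be independent with law $\pi$, let $Y=H(x)-H(x')$, and let $k\ge L$ be odd. By symmetry, $\mathbb EY^k=0$.

Put $B_i=g_ig_i^T$. The derivative of $Y^k$ with respect to $w_i(x)$ is $\sum_{j<k}Y^jB_iY^{k-1-j}$. In an eigenbasis of $Y$, with eigenvalues $\lambda_a$, the square of its $(a,b)$ entry is at most $k^2(B_i)_{ab}^2(\lambda_a^{2k-2}+\lambda_b^{2k-2})$. Its squared Frobenius norm is therefore at most

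$$2k^2\operatorname{tr}(B_i^2Y^{2k-2})\le2k^2\kappa^2\operatorname{tr}(B_iY^{2k-2}).$$

By (1), any function $f$ of the $w_i$ satisfies $\Gamma(f)\le\sum_iw_i(\partial f/\partial w_i)^2$. Apply (F6) in $(x,x')$ to each entry of $Y^k$, and sum over the entries. With Hölder's inequality for traces, this gives

$$\mathbb E\operatorname{tr}Y^{2k}\le4k^2\kappa^2\,\mathbb E\operatorname{tr}(HY^{2k-2})\le4k^2\kappa^2(\mathbb E\operatorname{tr}H^k)^{1/k}(\mathbb E\operatorname{tr}Y^{2k})^{1-1/k}.$$

Let $d_k=(\mathbb E\operatorname{tr}Y^{2k})^{1/(2k)}$. Jensen's inequality gives $\|\,|H-F|\,\|_{2k}\le d_k$. Since $n^{1/k}\le e$, we obtain $d_k^2\le4ek^2\kappa^2(|F|+d_k)$. Hence

$$\big\|\,|H-F|\,\big\|_{2k}\le d_k\le C\big(k\kappa|F|^{1/2}+k^2\kappa^2\big). \tag{6}$$

We now bound $|F|$. Let $z$ be a unit eigenvector for the largest eigenvalue of $F$. The variance of $z\cdot x$ is at least $1/C_1$. By (F5), there is $u\in C_c^\infty$ with $\|\mathcal Lu\|_2=1$ and $-\mathbb E[(z\cdot x)\mathcal Lu]\ge c$. The field $W=\nabla u$ then satisfies

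$$\mathbb E\,z\cdot W\ge c,\qquad\mathbb E|W|^2\le L,\qquad\mathbb E\,W^THW\le1.$$

The event $\Omega=\{|H-F|\le ed_L\}$ has probability at least $1-e^{-2L}$. By Cauchy–Schwarz, $\mathbb E[\mathbf 1_\Omega\,z\cdot W]\ge c/2$. On $\Omega$,

$$W^THW\ge|F|(z\cdot W)^2-ed_L|W|^2.$$

Taking expectations over $\Omega$ gives $c^2|F|/4\le1+eLd_L$. Together with (6), this implies $|F|\le CL^4\kappa^2$. The moment bound follows from (6) with $k=q$. □

An operator norm bound does not by itself keep the individual exponents $g_i\cdot x(\tau)$ smooth. We obtain this from a second use of (F6).

**Lemma 2.** *Let $\pi$ be $\kappa$-regular, $(x,v)\sim\hat\pi$ and $\tau\le\tau_0$. The polynomial $\sum_{k<K}x_k\tau^k$ and its derivative approximate $x(\tau)$ and $\dot x(\tau)$ with expected error $O(K\sqrt n\,e^{-K})$.*

*Proof.* Let $dx_k$ be the differential of $x_k$ with respect to $(x,v)$. Define

$$D_k=\sup\{|dx_k(\eta,\zeta)|:\eta^TH\eta+|\zeta|^2\le1\},\qquad Y_k=\max_i|g_i\cdot x_k|,\qquad\rho_k=\max_i|\rho_{i,k}|.$$

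We prove by induction that, for $1\le k\le K$,

$$\|D_k\|_{q/k}\le\Lambda^{k-1},\qquad\|Y_k\|_{q/k}\le\Lambda^k/K,\qquad\|\rho_k\|_{q/k}\le\Lambda^k. \tag{7}$$

*The second bound follows from the first.* For $k\ge1$, the vector $x_k$ is a time derivative along a stationary flow, so $\mathbb Ex_k=0$. Also $\Gamma(g_i\cdot x_k)\le\kappa^2D_k^2$. Since $q/k\ge L$, taking the maximum over $i$ costs a factor of at most $e$. By (2),

$$\|Y_k\|_{q/k}\le eq\kappa\Lambda^{k-1}\le\Lambda^k/K.$$

*The third bound* follows from the second, the earlier cases, the first recurrence in (5), and Hölder's inequality.

*For the first bound,* we have $D_1=1$. Differentiating the equation of motion with respect to the initial data gives

$$(k+1)(k+2)\,dx_{k+2}=-\sum_{j=0}^k\Big(\sum_iw_i\rho_{i,k-j}\,g_ig_i^T\Big)dx_j.$$

The matrix in parentheses maps any $\eta$ to a vector of length at most $\rho_{k-j}|H|^{1/2}(\eta^TH\eta)^{1/2}$. Hence

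$$D_{k+2}\le|H|^{1/2}\rho_k+|H|\sum_{j=1}^k\rho_{k-j}D_j.$$

Theorem 1 and Hölder's inequality now give

$$\|D_{k+2}\|_{q/(k+2)}\le CL^2\kappa\Lambda^k+CKL^4\kappa^2\Lambda^{k-1}\le\Lambda^{k+1}.$$

This proves (7).

Applying (F6) to the coordinates of $x_K$ gives $\mathbb E|x_K|\le\sqrt n\Lambda^{K-1}$. By stationarity, the same bound holds at every time along the trajectory. The integral form of the Taylor remainder bounds the two expected errors by $\tau^K\mathbb E|x_K|$ and $K\tau^{K-1}\mathbb E|x_K|$. □

### 4.6. About the Mixing Time

**Theorem 2.** *Let $\pi$ be $\kappa$-regular, and let $\nu\le2\pi$ be a nonnegative measure. A run maps $\nu$ to a measure at negligible total variation distance from $\nu(\mathbb R^n)\,\pi$.*

*Proof.* An *ideal move* follows the exact flow for time $\tau$, and then resamples from $\hat\pi$ conditioned on the current cell. It preserves $\hat\pi$. Ideal steps use ideal moves and have no cap.

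We first couple an actual move with an ideal move, starting from $\hat\pi$.

- By Lemma 2, the integration error is at most $e^{-2L}$ except with negligible probability.
- Each coordinate of the exact endpoint has a bounded unimodal density, so it is within $e^{-2L}$ of a cell boundary with probability $O(e^{-L})$. Thus the two moves choose the same cell except with negligible probability.
- Within a cell, each $w_i$ changes by a factor of at most 2. Also $\mathbb E|\nabla U|^2=\operatorname{tr}F$. By Theorem 1, the oscillation of $U+|v|^2/2$ over the chosen cell has negligible expectation. So the two resampling rules can be coupled too.

Along an ideal run from $\nu$, the law of the state stays below $2\hat\pi$. The cap is exceeded with negligible probability. It therefore suffices to prove the theorem for ideal runs.

Work in $L^2(\hat\pi)$. Let $\mathcal U_\tau$ be composition with the flow, and let $T=v\cdot\nabla_x-\nabla U\cdot\nabla_v$ be its generator. Let $Q$ be conditional expectation given the cell. A move acts as $\mathcal M=\mathbb E_\tau\,\mathcal U_\tau Q$.

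Take $f=f(x)$ with mean zero and norm one, and put

$$g=(1-p)\sum_{k\ge0}p^k\mathcal M^kf,\qquad\bar g=\mathbb E_vg,\qquad\mathcal E=\langle f,\bar g\rangle-\|\bar g\|^2.$$

A step maps $f$ to $\bar g$. We shall show that $\|\bar g\|\le0.99$. The definition of $g$ gives

$$\mathcal Mg-g=\tfrac{1-p}p(g-f). \tag{8}$$

Taking the inner product with $g$, we obtain

$$\mathbb E_\tau\|\mathcal U_\tau Qg-g\|^2\le2\langle g-\mathcal Mg,g\rangle=\tfrac{2(1-p)}p\big(\mathcal E-\|g-\bar g\|^2\big).$$

Therefore

$$\|g-\bar g\|^2\le\mathcal E,\qquad\mathbb E_\tau\|\mathcal U_\tau Qg-\bar g\|^2\le4\mathcal E. \tag{9}$$

Let $u\in C_c^\infty$ with $\|\mathcal Lu\|=1$, and put $\psi=v\cdot\nabla u$. Then $T\psi=v^T\nabla^2u\,v-\nabla U\cdot\nabla u$ has velocity average $\mathcal Lu$. By (F5),

$$\|\psi\|^2\le L,\qquad\|T\psi\|^2=1+2\mathbb E\|\nabla^2u\|_F^2\le3,\qquad\mathbb E|\nabla\psi|^2\le1+L.$$

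Applying (F4) inside each cell shows that $\|Q\psi-\psi\|$ is negligible. Hence so is $\langle Qg-g,\psi\rangle$.

The function $\psi$ is orthogonal to all functions of $x$. By (8) and (9),

$$|\langle\mathcal Mg-g,\psi\rangle|\le\tau_0\sqrt{\mathcal E}.$$

On the other hand,

$$\langle\mathcal Mg-Qg,\psi\rangle=-\int_0^{\tau_0}(1-s/\tau_0)\,\langle\mathcal U_sQg,T\psi\rangle\,ds.$$

By (9), this differs from $-\frac{\tau_0}2\langle\bar g,\mathcal Lu\rangle$ by at most $2\sqrt3\,\tau_0\sqrt{\mathcal E}$.

Combining these estimates, $|\langle\bar g,\mathcal Lu\rangle|\le9\sqrt{\mathcal E}$ up to a negligible term. By the density statement in (F5), the same bound holds for $\|\bar g\|$. Since $\mathcal E\le1-\|\bar g\|$, this forces $\|\bar g\|\le0.99$.

The adjoint of a step has the same norm on mean-zero functions. So an ideal run contracts the centred density of $\nu$ by the negligible factor $0.99^L$. □

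### 4.7. Analysis of the Reutilization

**Theorem 3.** *Suppose that the origin is a centre of $P$. With probability at least $9/10$, the output of Algorithm 1 lies in $[(1+\epsilon)^{-1}vol(P),(1+\epsilon)vol(P)]$. Moreover, the groups $G_1,G_2$ alone provide the routine required in Proposition 1.*

*Proof.* All statements about distributions below hold up to negligible total variation error.

We claim that, at the start of phase $j$, the points of $G_1$ and $G_2$ are independent with law $\pi_{t_j}$. For $j=0$, this is Proposition 2(1).

Assume the claim for $j$, and condition on $G_2$. By (F1), (F2), Lemma 1 and Proposition 2(2), the law $\pi_{t_{j+1}}$ is regular in the coordinates given by $G_2$. By Lemma 1, $\pi_{t_j}\le2\pi_{t_{j+1}}$ outside a negligible set. Theorem 2 shows that the new points of $G_1$ are independent with law $\pi_{t_{j+1}}$.

This conditional law does not depend on $G_2$, so the new $G_1$ is independent of $G_2$. We may therefore condition on the new $G_1$ and repeat the argument for $G_2$. The claim follows.

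By Proposition 2(3), at least $L^3$ of the final points of $G_1$ lie in $P^-$. Dividing the first $L^3$ of them by $1-L/t_*$ gives independent uniform points of $P$. This proves the second statement.

Now condition on the whole history of $G_1,G_2$, and assume that all the chosen coordinates are regular. The points of $G_3$ follow independent Markov chains, and they have law $\pi_{t_j}$ in phase $j$. On the good set of Lemma 1, define

$$\phi_j=\frac{Z_{t_j}}{Z_{t_{j+1}}}\exp(U_{t_j}-U_{t_{j+1}})-1,$$

and put $\phi_j=0$ elsewhere. Then $|\phi_j|=O(1/L)$, and its mean under $\pi_{t_j}$ is negligible. Let $e_j$ be its average over $G_3$. Except with negligible probability,

$$\alpha_j=(1+e_j)\,Z_{t_{j+1}}/Z_{t_j}\qquad\text{for all }j<l.$$

Consider one chain $X_0,X_1,\dots$, and let $i<j$. The positive and negative parts of the signed measure $\mathbb E[\phi_i(X_i);\,X_{j-1}\in\cdot\,]$ are bounded by the law of $X_{j-1}$. By Lemma 1 and Theorem 2, the next run maps each part to a multiple of $\pi_{t_j}$. Hence $\mathbb E\,\phi_i(X_i)\phi_j(X_j)$ is negligible, and so is $\mathbb Ee_ie_j$.

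There are $O(L^5\sigma_L)$ phases below $t=L$. Each of the $O(L)$ later doublings of $t$ contains $O(L^4\sigma_t)$ phases. Thus $\sum_j1/k_j=O(\epsilon^2)$, and

$$\mathbb E\Big(\sum_je_j\Big)^2+\mathbb E\sum_je_j^2=O(\epsilon^2/L^2).$$

Since $|\log(1+e_j)-e_j|\le e_j^2$, we get $|\sum_j\log(1+e_j)|\le\epsilon/4$ with probability $1-O(1/L^2)$.

Finally, $\alpha_l$ estimates $\pi_{t_*}(P^-)\ge1/3$ from at least $L^5/\epsilon^2$ independent points. Chebyshev's inequality and Proposition 2 complete the proof. □

### 4.8. Analysis of the Number of Operations

**Theorem 4.** *Let $P\subset\mathbb R^n$ be given by $m$ inequalities, with $B(0,1)\subseteq P\subseteq B(0,r)$ for a known $r$, and let $\epsilon,\delta\in(0,1/2]$. There is a randomized algorithm whose output lies in $[(1+\epsilon)^{-1}vol(P),(1+\epsilon)vol(P)]$ with probability at least $1-\delta$. In the model of Section 2.1, it can be implemented with*

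$$\tilde O\Big(mn^{\omega-1}\big(\min\{m,n^{3/2}\}+\epsilon^{-2}\big)\Big) \tag{10}$$

*operations. For every fixed $\xi>0$, there is a constant $C(\xi)$ such that it can also be implemented with*

$$\tilde O\big(mn^{1+\xi}\epsilon^{-2}+mn^{C(\xi)}\big) \tag{11}$$

*operations.*

*Proof.* Find a centre and run Algorithm 1. By Theorem 3, the median of $O(\log(1/\delta))$ independent repetitions has the required accuracy.

We count the matrix–vector products in Algorithm 1. The range $t\le L$, and each later doubling of $t$, has $\tilde O(\sigma_t)$ phases. Each phase advances $\tilde O(n+\sigma_t/\epsilon^2)$ points, at $\tilde O(\bar t)$ products per point. Since

$$\sigma_t\bar t\le\sigma_t^2\bar t=\bar t+n=\tilde O(n),$$

the total is $\tilde O(n^2+n/\epsilon^2)$ products.

All points of a group use the same matrix, so we advance them simultaneously. The products then form $\tilde O(n)$ batches. By splitting into square blocks, a batch of $k$ products costs $O(mn^{\omega-2}(n+k))$. The batches together cost

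$$\tilde O\big(mn^\omega+mn^{\omega-1}\epsilon^{-2}\big).$$

The scalar operations in (5), the covariance factorizations, the changes of coordinates and the computation of $\hat Z$ fit within this bound.

Without $G_3$, the cost is $\tilde O(mn^\omega)$. So Proposition 1 finds a centre in $\tilde O(mn^{\omega+1/2})$ operations. Alternatively, averaging $L^3$ points from the sampler of [13] finds a centre in $\tilde O(m^2n^{\omega-1})$ operations. Choosing the cheaper method proves (10).

For (11), we use the theorem of Lotti and Romani [20]. For every $\xi>0$, there is $a$ such that an $n\times n$ matrix can be multiplied by an $n\times n^a$ matrix in $O(n^{a+1+\xi})$ operations. A batch of $k$ products then costs $O(mn^\xi(n^a+k))$. The same counts, with the centre found by Proposition 1, give (11). □

## 5. Application to #SMT(LRA)

The procedure of [11] decomposes the solution space of a formula into polytopes with disjoint interiors, one for each bunch of feasible assignments. Suppose that there are $N$ full-dimensional pieces, each supplied with concentric inner and outer balls of radius ratio at most $r$.

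Apply Theorem 4 to each piece with failure probability $\delta/N$, and add the results. The sum is within a factor $1+\epsilon$ of the volume of the formula with probability at least $1-\delta$. Up to logarithms, the cost is $N$ times (10) or (11). This excludes the enumeration of the pieces.

## 6. Concluding Remarks

We have given a volume algorithm for explicit polytopes in which the part of the work that grows as $\epsilon^{-2}$ consists of $\tilde O(n/\epsilon^2)$ matrix–vector products and the accompanying scalar operations. Its analysis accounts for mixing, numerical integration and the dependence caused by reutilizing points.

The result is asymptotic. We have not optimized the logarithmic factors, analyzed bit complexity or run experiments, and we do not prove a matching lower bound. A natural next question is whether the additive term in (10) can also be reduced to $\tilde O(mn^{\omega-1})$.

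## References

[1] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In *SODA*, 2025.

[2] R. Aoun, M. Banna, and P. Youssef. Matrix Poincaré inequalities and concentration. *Adv. Math.*, 371, 2020.

[3] R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. 1975.

[4] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

[5] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214, 2004.

[6] B. Cousins and S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM J. Comput.*, 47, 2018.

[7] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 38, 1991.

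[8] A. Eberle and F. Lörler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv:2412.16710.

[9] D. Foreman-Mackey, D. W. Hogg, D. Lang, and J. Goodman. emcee: the MCMC hammer. *Publ. Astron. Soc. Pac.*, 125, 2013.

[10] M. Fradelizi, M. Madiman, and L. Wang. Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*, 2016.

[11] C. Ge, F. Ma, P. Zhang, and J. Zhang. Computing and estimating the volume of the solution space of SMT(LA) constraints. *Theor. Comput. Sci.*, 743, 2018.

[12] R. Ge, H. Lee, and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. In *STOC*, 2020.

[13] A. Gu, B. Shi, K. Tian, and H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.

[14] D. Huang and J. A. Tropp. From Poincaré inequalities to nonlinear matrix concentration. *Bernoulli*, 27, 2021.

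[15] H. Jia, A. Laddha, Y. T. Lee, and S. Vempala. Reducing isotropy and volume to KLS: faster rounding and volume algorithms. arXiv:2008.02146.

[16] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[17] Y. T. Lee, Z. Song, and S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243.

[18] Y. T. Lee and S. Vempala. Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. In *STOC*, 2018.

[19] Y. P. Liu, R. Peng, A. Stepin, and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.

[20] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theor. Comput. Sci.*, 23, 1983.

[21] L. Lovász and S. Vempala. Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. *J. Comput. Syst. Sci.*, 72, 2006.

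[22] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 30, 2007.

[23] J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.*, 32, 2022.

[24] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[25] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.
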